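\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\sloppy
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\proof}{\noindent\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\eps}{\varepsilon}
\newcommand{\class}{\mbox{$\Delta_2$P}}
\newcommand{\bbb}{{\mathbb{B}}}
\newcommand{\fff}{{\mathbb{F}}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cR}{{\cal R}}
\newcommand{\dn}{^{\downarrow}}

\title{{\bf Robust uniqueness in quadratic and hyperbolic\\0-1 programming problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A 0-1 program is $\gamma$-stable if one solution is the unique optimum however the coefficients
are multiplied by individual factors from $[1,\gamma]$.
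For $\gamma=1$, recognizing such programs is known to be {\class}-complete, both for quadratic
and for hyperbolic objectives.
We show that it is {\class}-hard, under randomized polynomial-time reductions, even to distinguish
$n^{c/\log\log n}$-stable quadratic programs in $n$ variables from quadratic programs with
two optimal solutions; here $c>0$ is a constant.
For $\gamma=n^4$ this task is polynomially solvable.
For the product and for the ratio of two linear functions, it is polynomially solvable already
for $\gamma=1+1/\mbox{poly}(n)$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $\bbb^n=\{0,1\}^n$.
An instance of the quadratic 0-1 programming problem is a symmetric integer matrix $A$, and the task is
\begin{equation}
\label{eq:qua}
\min_{x\in\bbb^n}~~ x^TAx.
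\end{equation}
Two further problems are built from linear functions $a(x)=a_0+\sum_ia_ix_i$ and
$b(x)=b_0+\sum_ib_ix_i$ with integer coefficients:
\begin{equation}
\label{eq:two}
\min_{x\in\bbb^n}~~ a(x)\,b(x) \qquad\mbox{and}\qquad \max_{x\in\bbb^n}~~ a(x)/b(x).
\end{equation}
The second one is the hyperbolic 0-1 programming problem.
Its denominator may change sign, but is assumed not to vanish on $\bbb^n$.

Pardalos \& Jha \cite{PaJh} and Prokopyev, Huang \& Pardalos \cite{PHP} proved that it is NP-hard to
decide whether a quadratic, respectively a hyperbolic, program has a unique optimal solution.
Deineko, Klinz \& Woeginger \cite{DKW}, building on Papadimitriou \cite{Papa}, showed that the
uniqueness question is {\class}-complete for all three problems above.
Their reductions rely on exact cancellations between huge numbers, and changing one coefficient by
a fraction of a percent can destroy the constructed optimum.
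We ask how far their results can be strengthened if the optimum has to be unique in a robust sense.

\paragraph{Stability of optimal solutions.}
A \emph{$\gamma$-perturbation} of an instance multiplies every coefficient by its own real factor from
$[1,\gamma]$.
The coefficients are the entries of $A$ in (\ref{eq:qua}), and the numbers $a_i,b_i$ in (\ref{eq:two}).
Following Bilu \& Linial \cite{BiLi}, an instance is \emph{$\gamma$-stable} if some $x^*$ is the unique
optimal solution of every $\gamma$-perturbation.
(In the hyperbolic case this includes that no perturbed denominator vanishes on $\bbb^n$.)
The \emph{$\gamma$-gap problem} is to answer YES on $\gamma$-stable instances and NO on instances with
at least two optimal solutions; on other instances any answer is allowed.
For $\gamma=1$ this is the uniqueness question, and the problem can only get easier as $\gamma$ grows.

Several lower bounds are known for stable instances.
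Makarychev, Makarychev \& Vijayaraghavan \cite{MMV} and Angelidakis, Makarychev \& Makarychev \cite{AMM}
study algorithms that must either solve an instance or correctly report that it is not stable.
By \cite{AMM}, no such polynomial algorithm exists for $n^{1-\eps}$-stable instances of the independent
set problem unless P$=$NP.
For algorithms that may err on unstable instances, Angelidakis \& al \cite{AABCD} prove hardness at
stability $n^{1/2-\eps}$ under the planted clique conjecture.
Friggstad, Khodamoradi \& Salavatipour \cite{FKS} and Paradise \cite{Paradise} use probabilistically
checkable proofs (PCPs) to show that certain clustering and satisfiability problems remain hard
at some small constant level of stability, unless NP$=$RP.
Ravichandran \& Reyzin \cite{RaRe} prove that recognizing stable instances of sum-of-radii clustering
is coNP-complete.
None of these lower bounds goes beyond NP and coNP.

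\paragraph{Our results.}
For general quadratic programs the full hardness survives almost polynomial perturbations.
There is a constant $c>0$ such that the $n^{c/\log\log n}$-gap problem for (\ref{eq:qua}) is
{\class}-hard under randomized polynomial-time reductions with one-sided error (Theorem~\ref{th:main}).
In particular, for every rational constant $\gamma\ge1$ the recognition of $\gamma$-stable quadratic programs is
{\class}-complete under such reductions.
The $n^4$-gap problem is polynomially solvable (Theorem~\ref{th:large}), so the exponent is best
possible up to a factor $O(\log\log n)$ unless NP$=$RP.

For the two problems in (\ref{eq:two}), which carry the hardness proofs of \cite{DKW}, no such
strengthening is possible unless NP$=$RP.
Their $(1+\delta)$-gap problems can be solved in time polynomial in the input length and $1/\delta$
(Theorem~\ref{th:two}).

The main work is the construction of a PCP whose error is small \emph{relative to the probability of
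reading a wrong symbol}, however small that probability is (Lemma~\ref{le:pcp}).
This is a low-error relative of the strong canonical PCPs in \cite{DGG,Paradise}, which guarantee only
that a small constant fraction of this probability leads to rejection.
We use several known devices: proof composition \cite{ArSa}, repeated degree reduction with small error
\cite{DFKRS,DHK}, the zero test of \cite{BeSu} with all quotients packed into one polynomial as in
\cite{ABSSW}, the checking of claimed values by polynomial division as in \cite{DEEP}, and the
translation of a PCP into a graph \cite{FGLSS}.

Section~\ref{sec:prel} collects the tools and Section~\ref{sec:pcp} constructs the PCP.
Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:easy} contains the two algorithms.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical preliminaries}
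\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A problem lies in {\class} if a polynomial-time machine with a satisfiability oracle decides it.
Our \emph{randomized reductions} run in polynomial time, always map NO-instances to NO-instances, and map
a YES-instance of length $\ell$ to a YES-instance with probability at least $1-1/\ell$.
The \emph{agreement} of two functions is the fraction of arguments on which they coincide.
Degree means total degree unless stated otherwise, and logarithms are binary.
We need two results from the literature.

\begin{proposition}
\label{pr:iso}
(Mulmuley, Vazirani \& Vazirani \cite{MVV})\\
Give $\nu$ elements independent uniform weights from $\{1,\ldots,J\}$.
Then any fixed non-empty family of subsets has a unique member of minimum weight with probability at
least $1-\nu/J$.
\qed
\end{proposition}

\begin{proposition}
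\label{pr:ldt}
(Harsha, Kumar, Saptharishi \& Sudan \cite[Theorem~1.5]{HKSS}; see also Arora \& Sudan \cite{ArSu})\\
There is a constant $C_0$ with the following property.
Let $M\ge2$, $D\ge1$, $0<\eps\le1/2$, let $\fff$ be a finite field with at least $(D/\eps)^{C_0}$ elements, and
let $T:\fff^M\to\fff$.
Suppose that every line in $\fff^M$ carries a univariate polynomial of degree at most $D$, and that the
average agreement of these polynomials with $T$ on their lines is at least $\eps$.
Then $T$ has agreement at least $\eps/2$ with a polynomial of degree at most $D$.
\qed
\end{proposition}

Until the end of Section~\ref{sec:hard}, $N$ is a sufficiently large integer and
\[
m=\lceil\log\log N\rceil,\qquad h=\lceil N^{1/m}\rceil,\qquad \theta=1/h.
\]
The field $\fff$ has prime order $q$ with $h^C\le q\le2h^C$, where $C$ is a sufficiently large absolute
constant.
Note that $N\le h^m\le2^mN$ and hence $q^m=N^{O(1)}$.
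We often use the Schwartz--Zippel bound: a non-zero polynomial of degree $d$ vanishes with probability at
most $d/(q-1)$ at a random point whose coordinates are independent and uniform in $\fff$ or in $\fff\setminus\{0\}$.
It will be applied only with $d\le h^7$.

\paragraph{An encoding of polynomials.}
Fix a monic polynomial $Z(t)$ of degree $b\ge1$.
For $u=(u_1,\ldots,u_r)$ write $Z(u)=(Z(u_1),\ldots,Z(u_r))$ and $u^{-1}=(1/u_1,\ldots,1/u_r)$.
The products $t^iZ(t)^k$ with $0\le i<b$ and $k\ge0$ form a basis of $\fff[t]$.
Hence every polynomial $P(u)$ has a unique \emph{expansion} $G(u,v)$, $v=(v_1,\ldots,v_r)$, that has degree
less than $b$ in each $u_i$ and satisfies $P(u)=G(u,Z(u))$.
We define the polynomial
\[
\widehat P(u,v,z)~=~(1-z)\,G(u,v)+z\,(u_1\cdots u_r)^{b-1}\,G(u^{-1},v).
\]
For a polynomial or function $H(u,v,z)$ we put $H\dn(u)=H(u,Z(u),0)$, so that $\widehat P\dn=P$.

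\begin{lemma}
\label{le:enc}
The degree of $\widehat P$ is at most $r(b-1)+(\deg P)/b+1$.
A polynomial $H$ is of the form $\widehat P$ if and only if it satisfies the identity
\begin{equation}
\label{eq:rev}
H(u,v,z)~=~(1-z)\,H(u,v,0)+z\,(u_1\cdots u_r)^{b-1}\,H(u^{-1},v,0).
\end{equation}
\end{lemma}
\proof
The degree of $G$ in the variables $v$ is at most $(\deg P)/b$, which gives the bound.
Clearly $\widehat P$ satisfies (\ref{eq:rev}).
Conversely, assume (\ref{eq:rev}) and put $G(u,v)=H(u,v,0)$.
Setting $z=1$ shows that $(u_1\cdots u_r)^{b-1}G(u^{-1},v)$ is a polynomial, so $G$ has degree less than $b$
in each $u_i$.
Thus $G$ is the expansion of $P=H\dn$, and $H=\widehat P$.
\qed

\paragraph{Random surfaces.}
Let $x_1,\ldots,x_{10}\in\fff^M$, and let $\chi$ be the curve of degree at most $9$ with $\chi(i)=x_i$.
A \emph{random surface through} these points is the map
\[
\Gamma(t,s,s')~=~\chi(t)+sy+s'y',
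\]
where $y,y'\in\fff^M$ are independent and uniform.
Let $\Omega=\{(t,s,s')\in\fff^3:s\ne0\}$.

\begin{lemma}
\label{le:surf}
Let $M\ge2$, $1\le D\le h^5$ and $T:\fff^M\to\fff$.
Let $\cL(T)$ be the set of polynomials of degree at most $D$ that have agreement at least $\theta$ with $T$.
Let $\Gamma$ be a random surface through ten fixed points.
\begin{itemize}
\item[(a)] $|\cL(T)|\le2/\theta$.
\item[(b)] If $B\subseteq\fff^M$ has density $\beta\le\theta/2$, then with probability at most $\theta^3\beta$ the
surface maps at least a $\theta$-fraction of $\Omega$ into $B$.
\item[(c)] With probability at least $1-\theta^3$, every polynomial $P(t,s,s')$ of degree at most $D$ that agrees
with $T\circ\Gamma$ on at least a $2\theta$-fraction of $\Omega$ equals $H\circ\Gamma$ for some $H\in\cL(T)$.
\end{itemize}
\end{lemma}
\proof
Distinct polynomials of degree at most $D$ have agreement at most $D/q$.
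By inclusion-exclusion, for every $\eps\ge\theta^6$ at most $2/\eps$ of them have agreement at least $\eps$
with $T$.
This proves (a).

For $p\in\Omega$ the point $\Gamma(p)$ is uniform.
Two such points are independent unless they have the same ratio $s'/s$, which holds for a
$1/q$-fraction of the pairs.
So for every set $B$ of density $\beta$, the fraction of $\Omega$ mapped into $B$ has mean $\beta$ and variance
at most $\beta/q$.
Chebyshev's inequality gives (b).

For (c) put $\eps=\theta^5$, and let $\cK$ be the set of polynomials of degree at most $D$ with agreement at
least $\eps/4$ with $T$; then $|\cK|\le8/\eps$.
Call $x$ \emph{explained} if $T(x)=H(x)$ for some $H\in\cK$.
For a line $\lambda$, let $g(\lambda)$ be the largest fraction of its points that are unexplained and on which
$T$ coincides with a single univariate polynomial of degree at most $D$.
We claim that the average of $g$ is less than $\eps$.
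Replace the values of $T$ at the explained points by independent random values, and call the result $T'$.
By Hoeffding's inequality, a fixed polynomial agrees with $T'$ at $\eps q^M/4$ or more explained points with
probability at most $\exp(-\eps^2q^M/32)$.
There are at most $q^{(D+1)^M}$ polynomials of degree at most $D$, so we can fix $T'$ such that this happens
for none of them.
If the claim fails, Proposition~\ref{pr:ldt} yields a polynomial with agreement at least $\eps/2$ with $T'$.
It agrees with $T$ at more than $\eps q^M/4$ unexplained points.
But then it lies in $\cK$ and explains these points, a contradiction.

Conditioned on $y'\ne0$, each map $s'\mapsto\Gamma(t,s,s')$ with $s\ne0$ parametrizes a uniformly random line.
By the inequalities of Markov and Chebyshev, the following statements all hold except with probability
$1/q+\eps/\theta+|\cK|/(q\theta^2)\le\theta^3$:
we have $y'\ne0$; the average of $g$ over these lines is less than $\theta$; and for every
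$H\in\cK\setminus\cL(T)$ the agreement of $H\circ\Gamma$ and $T\circ\Gamma$ on $\Omega$ is less than $2\theta$.
Now let $P$ be as in (c).
On at least a $\theta$-fraction of $\Omega$, the polynomial $P$ agrees with $T\circ\Gamma$ and $\Gamma(p)$ is explained.
So for some $H\in\cK$ it agrees with $H\circ\Gamma$ on at least a $(\theta\eps/8)$-fraction of $\Omega$.
This forces $P=H\circ\Gamma$, and the third statement gives $H\in\cL(T)$.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A proof system with small relative error}
\label{sec:pcp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section a \emph{formula} is a 3-CNF formula of length at most $N$.

\begin{lemma}
\label{le:pcp}
There is a randomized verifier for formulas $\varphi$ with the following properties.
\begin{itemize}
\item[(a)] It draws one of $R$ random strings uniformly, where $N\le R\le N^{O(1)}$.
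The proof positions that it reads depend only on $N$ and this string, and they can be filled with symbols in
$N^{O(1)}$ ways.
Positions and verdict are computable in time $N^{O(1)}$.
\item[(b)] Every satisfying assignment of $\varphi$ has an \emph{honest} proof, which is always accepted.
If $\varphi$ is unsatisfiable, then every proof is accepted with probability at most $\theta^2$.
\item[(c)] Let $\varphi$ have exactly one satisfying assignment.
For an arbitrary proof, let $E$ be the event that the verifier reads a symbol that differs from the
corresponding symbol of the honest proof.
Then $\Pr[\mbox{accept and }E]\le\theta\cdot\Pr[E]$.
\end{itemize}
\end{lemma}

The proof occupies the rest of the section.
The verifier walks through tables $T_0,T_1,\ldots,T_L$, each of which is supposed to encode the restriction of
its predecessor to a random surface.
Let $L$ be the least integer with $256\cdot2^{2^L}\ge h^2$, and define
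\[
d_j=256\cdot2^{2^{L-j}},\qquad b_j=d_j/16,\qquad D_L=d_L=512,\qquad D_{j-1}=b_jD_j.
\]
Then $1\le L\le m+2$, $b_j^2=d_{j-1}$ and $h^2\le d_0<h^4$.
Furthermore $d_j\le D_j\le D_0=16^Ld_0\le h^5$.

\paragraph{Level $0$.}
Let $K=\{0,\ldots,h-1\}\subseteq\fff$, and name the variables of $\varphi$ by points of $K^m$.
Write a clause as a tuple $(x_1,x_2,x_3,\sigma_1,\sigma_2,\sigma_3)\in K^{3m+3}$, which demands that some
variable $x_i$ has the value $\sigma_i\in\{0,1\}$.
Add the clause $(x,x,x,0,0,1)$ for every $x\in K^m$, and the clause $(x,x,x,0,0,0)$ for every unused name $x$.
Let $\Phi$ be the polynomial of individual degrees less than $h$ that coincides on $K^{3m+3}$ with the
indicator function of the set of clauses.

On this level we use the encoding with $Z(t)=\prod_{k\in K}(t-k)$ and with the $r=3m+4$ variables
$u=(x_1,x_2,x_3,\sigma,\xi)$.
For a polynomial $f$ in $m$ variables put
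\[
\Psi_f(u)~=~\Phi(x_1,x_2,x_3,\sigma)\prod_{i=1}^3\bigl(f(x_i)-\sigma_i\bigr)~+~Z(\xi)\,f(x_1).
\]
The satisfying assignments correspond one-to-one to the polynomials $f$ of individual degrees less than $h$
for which $\Psi_f$ vanishes on $K^r$.
The \emph{honest polynomial} of such an assignment is $H_0=\widehat{\Psi_f}$.
As $\deg\Psi_f\le2rh$, Lemma~\ref{le:enc} gives $\deg H_0\le h^2\le d_0$.

For any $H(u,v,z)$ define $f_H(x)=H((x,0,\ldots,0),(0,\ldots,0,1),0)$.
The \emph{identities of level $0$} are (\ref{eq:rev}) and
\begin{equation}
\label{eq:zero}
H(u,0,0)=0,\qquad H\dn=\Psi_{f_H}.
\end{equation}
We claim that their polynomial solutions are exactly the honest polynomials.
Indeed, if $G$ is the expansion of $P$, then $G(u,0)$ has individual degrees less than $h$ and coincides with
$P$ on $K^r$.
So $G(u,0)=0$ holds if and only if $P$ vanishes on $K^r$.
For an honest $H$ the expansion is $G_1+v_rf(x_1)$, where $G_1$ does not involve $v_r$ and vanishes for $v=0$.
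Hence $f_H=f$, and the identities hold.
Conversely, (\ref{eq:rev}) gives $H=\widehat P$ and shows that $f_H$ has individual degrees less than $h$, and
(\ref{eq:zero}) says that $P=\Psi_{f_H}$ vanishes on $K^r$.

\paragraph{Level $j$ for $1\le j\le L$.}
Here we use the encoding with $Z(t)=t^{b_j}$ and with the four variables $u=(t,s,s',\xi)$.
Let $V(t)=\prod_{i=1}^{10}(t-i)$.
For a polynomial $P(t,s,s')$, let $P^+=P+\xi\,Q(t)$, where $Q$ is the quotient in the division of $P(t,0,0)$ by $V$
with remainder.
Given a polynomial $I(t)$ of degree at most $9$, the \emph{identities of level $j$} are (\ref{eq:rev}) and
\begin{equation}
\label{eq:quo}
V(t)\,\bigl(H\dn(t,s,s',\xi)-H\dn(t,s,s',0)\bigr)~=~\xi\,\bigl(H\dn(t,0,0,0)-I(t)\bigr).
\end{equation}
By Lemma~\ref{le:enc}, a polynomial $H$ satisfies them if and only if $H=\widehat{P^+}$ for a polynomial $P$ with
$P(i,0,0)=I(i)$ for $i=1,\ldots,10$.
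In that case $P=H\dn(\cdot,0)$.

\paragraph{The verifier.}
The verifier starts with a table $T_0:\fff^{2r+1}\to\fff$.
It draws a point $\rho_0=(u,v,z)$ with non-zero coordinates, and checks the identities of level $0$ for $T_0$ at
this point.
This needs eight values of $T_0$; by repetition we extend their arguments to a list $X_0$ of ten points.
Then it performs the following steps for $j=1,\ldots,L$.
\begin{enumerate}
\item Draw a random surface $\Gamma_j$ through the ten points of $X_{j-1}$.
The proof contains a separate table $\fff^9\to\fff$ for every outcome of all random choices made so far.
Select this table and call it $T_j$.
Let $I$ be the polynomial of degree at most $9$ whose values at $1,\ldots,10$ are the values of $T_{j-1}$ on $X_{j-1}$.
\item Draw $\rho_j$, which consists of a point $(u,v,z)$ with non-zero coordinates and of four points
$p_1,\ldots,p_4\in\Omega$.
Check the identities of level $j$ for $T_j$ at $(u,v,z)$, and check that
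$T_j\dn(p_i,0)=T_{j-1}(\Gamma_j(p_i))$ for $i=1,\ldots,4$.
Let $X_j$ be the list of the $3+3+4$ points at which $T_j$ is evaluated.
\end{enumerate}
The verifier accepts if all checks succeed.
For $j<L$ every entry of a table is one symbol of the proof.
A table on level $L$, however, is a single symbol, which lists the coefficients of a polynomial of degree at
most $512$ in nine variables.

The honest proof consists of the honest polynomial $H_0$ and of the polynomials obtained from it by the rule
\begin{equation}
\label{eq:rule}
H_j=\widehat{P^+}\quad\mbox{with}\quad P=H_{j-1}\circ\Gamma_j.
\end{equation}
Inductively $\deg H_j\le4(b_j-1)+9d_{j-1}/b_j+1\le13b_j\le d_j$.
So the last tables have the required format, and the honest proof is always accepted.
The verifier draws $O(m+L)$ field elements and reads $O(L)$ field elements, and $\Phi$ can be evaluated in time
$h^{O(m)}$.
Since $q^{O(m+L)}=N^{O(1)}$ and $R\ge h^m$, we have established (a) and the first half of (b).

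\paragraph{Decoding an accepted proof.}
Fix an arbitrary proof.
For $j<L$ define $\cL(T_j)$ as in Lemma~\ref{le:surf} with $D=D_j$, and put $\cL(T_L)=\{T_L\}$.
The list $\cL(T_j)$ is determined before $\rho_j$ is drawn.
We distinguish two kinds of \emph{mishap}.
\begin{itemize}
\item The choice of $\Gamma_j$ is a mishap if the conclusion of Lemma~\ref{le:surf}(c) fails for $T_{j-1}$.
\item The choice of $\rho_j$ is a mishap if some $H\in\cL(T_j)$ would pass the checks of level $j$ in place of $T_j$,
although $H$ violates an identity of level $j$, or although $j\ge1$ and $H\dn(\cdot,0)$ agrees with
$T_{j-1}\circ\Gamma_j$ on less than a $2\theta$-fraction of $\Omega$.
\end{itemize}
Conditioned on any earlier history, the first kind has probability at most $\theta^3$.
The second kind has probability at most $(2/\theta)(2\theta)^4=32\theta^3$, since after clearing denominators a
violated identity survives with probability at most $h^7/(q-1)\le(2\theta)^4$.
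Hence, conditioned on the history up to any moment, a later mishap occurs with probability at most
$\mu=33(L+1)\theta^3$.

Now suppose that the verifier accepts.
We prove two statements by downward induction on $j$.
\begin{itemize}
\item[(A$_j$)] If there is no mishap after the choice of $\rho_j$, then some $H_j\in\cL(T_j)$ agrees with all values
read from $T_j$, and the polynomials obtained from $H_j$ by rule (\ref{eq:rule}) agree with all symbols read on
later levels.
\item[(B$_j$)] If $j\ge1$ and there is no mishap after the choice of $\Gamma_j$, then the polynomial $H_j$ from (A$_j$)
equals $\widehat{P^+}$ for some $P$ of degree at most $D_{j-1}$.
This $P$ agrees with $T_{j-1}\circ\Gamma_j$ at the points $(i,0,0)$ for $1\le i\le10$, at $p_1,\ldots,p_4$, and on at
least a $2\theta$-fraction of $\Omega$.
\end{itemize}
Statement (A$_L$) is trivial.
Assume (A$_j$) and the hypothesis of (B$_j$).
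The polynomial $H_j$ passes the checks of level $j$, because $T_j$ does.
As $\rho_j$ is no mishap, $H_j$ satisfies the identities and $P=H_j\dn(\cdot,0)$ has the stated agreements.
Its degree is at most $b_jD_j=D_{j-1}$.
This proves (B$_j$).
If in addition $\Gamma_j$ is no mishap, then $P=H_{j-1}\circ\Gamma_j$ for some $H_{j-1}\in\cL(T_{j-1})$.
The verifier reads $T_{j-1}$ only at the points $\Gamma_j(i,0,0)$ and $\Gamma_j(p_i)$, so (A$_{j-1}$) follows.

If there is no mishap at all, then the polynomial $H_0$ from (A$_0$) satisfies the identities of level $0$.
Hence $\varphi$ is satisfiable, and all symbols read belong to the honest proof of one satisfying assignment.
As $\mu\le\theta^2$, this completes the proof of (b).

\paragraph{The relative error.}
Let $\varphi$ have exactly one satisfying assignment, and denote the tables of its honest proof by $H_j^*$.
A symbol is \emph{wrong} if it differs from the honest one.
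A table $T_j$ with $j<L$ is \emph{corrupt} if at least a $(\theta/2)$-fraction of its entries are wrong, and $T_L$ is
corrupt if $T_L\ne H_L^*$.
If $T_j$ is not corrupt, then $\cL(T_j)\subseteq\{H_j^*\}$, because $\theta/2+h^5/q<\theta$.

An \emph{alarm} is raised at the first moment at which a corrupt table is selected, or at which a choice $\rho_j$
makes the verifier read a wrong entry of $T_j$ or $T_{j-1}$.
(Table $T_0$ is selected at the start.)
The event $E$ implies an alarm.
Conversely, conditioned on any history that ends with the alarm, $E$ has probability at least $\theta/2$.
This is clear if a wrong symbol has just been read or if $T_L$ is corrupt.
If a corrupt table $T_j$ with $j<L$ has just been selected, it holds since $\Gamma_{j+1}(p_1)$ will be a uniform
point of that table.
Therefore $\Pr[\mbox{alarm}]\le(2/\theta)\Pr[E]$.

Call $\Gamma_j$ \emph{dirty} if $T_{j-1}$ is not corrupt, but $\Gamma_j$ maps at least a $\theta$-fraction of $\Omega$ to
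wrong entries.
Condition on the history before $\Gamma_j$, and let $\beta$ be the fraction of wrong entries in $T_{j-1}$.
Then $\Gamma_j$ is dirty with probability at most $\theta^3\beta$ by Lemma~\ref{le:surf}(b), whereas $E$ has probability
at least $\beta$.
So a dirty surface occurs with probability at most $L\theta^3\Pr[E]$.

We claim that acceptance together with $E$ implies a dirty surface or a mishap after the alarm.
Suppose that neither occurs, and distinguish three cases.
\begin{itemize}
\item The alarm is raised at the start.
Then there is no mishap at all, and we have seen that no wrong symbol is read.
\item The alarm is raised by $\rho_j$.
Then $T_j$ is not corrupt, so (A$_j$) holds with $H_j=H_j^*$.
Thus $T_j$ is correct on $X_j$.
For $j\ge1$ the four comparisons show that also the values $T_{j-1}(\Gamma_j(p_i))$ are correct.
So $\rho_j$ did not raise the alarm.
\item The alarm is raised by $\Gamma_j$.
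Then $T_{j-1}$ is not corrupt and $\Gamma_j$ is not dirty.
So the polynomial $P$ from (B$_j$) agrees with $H_{j-1}^*\circ\Gamma_j$ on at least a $\theta$-fraction of $\Omega$, and
hence equals it.
Consequently $H_j=H_j^*$, and by (A$_j$) and (B$_j$) all symbols read from this moment on are correct.
The symbols read earlier are correct, as they raised no alarm.
\end{itemize}
Each case is contradictory, which proves the claim.
We conclude that
\[
\Pr[\mbox{accept and }E]~\le~\bigl(2\mu/\theta+L\theta^3\bigr)\Pr[E]~\le~\theta\cdot\Pr[E].
\]
This proves (c) and Lemma~\ref{le:pcp}.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of robust uniqueness in quadratic programming}
\label{sec:hard}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We begin with containment in {\class}.
Write $x^TAx$ as a sum of non-zero \emph{terms} $c_{ij}x_ix_j$ with $i\le j$.
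A term has \emph{weight} $|c_{ij}|$, and it is \emph{satisfied} if it takes the smaller of its two values.
Let $\Delta(x,y)$ be the total weight of the terms satisfied by $x$ but not by $y$.
Then $y^TAy-x^TAx=\Delta(x,y)-\Delta(y,x)$.
Hence the instance is $\gamma$-stable with optimum $x$ if and only if
\begin{equation}
\label{eq:stable}
\Delta(x,y)>\gamma\,\Delta(y,x)\qquad\mbox{for all $y\ne x$.}
\end{equation}

\begin{lemma}
\label{le:containment}
Deciding whether a given instance of (\ref{eq:qua}) is $\gamma$-stable for a given rational $\gamma\ge1$ is in {\class}.
\end{lemma}
\proof
Binary search and prefix search with the oracle produce an optimal solution $x$.
One further query decides whether some $y$ violates (\ref{eq:stable}).
\qed

\bigskip
The hardness proof works with independent sets in graphs with positive integer vertex weights $w$.
Call an independent set $S$ \emph{dominant} if $w(S\setminus Y)\ge h\cdot w(Y\setminus S)$ for all independent sets $Y$.
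We put $\gamma=h/2$.
If $S$ is dominant and $Y\ne S$, then $S\setminus Y$ is non-empty, and so
\begin{equation}
\label{eq:margin}
w(S\setminus Y)-\gamma\,w(Y\setminus S)~\ge~w(S\setminus Y)/2~\ge~1/2.
\end{equation}

\begin{lemma}
\label{le:gadget}
In time $N^{O(1)}$ one can construct a weighted graph $U$ with a special vertex $\bot$, and for every formula
$\varphi$ an induced subgraph $U_\varphi$ that contains $\bot$, such that the following holds.
If $\varphi$ is unsatisfiable, then $\{\bot\}$ is dominant in $U_\varphi$.
If $\varphi$ is satisfiable, then no maximum weight independent set of $U_\varphi$ contains $\bot$.
If $\varphi$ has exactly one satisfying assignment, then $U_\varphi$ has a dominant set.
\end{lemma}
\proof
A \emph{view} is a random string of the verifier in Lemma~\ref{le:pcp} together with symbols for the positions
read under this string.
The graph $U$ has a vertex of weight $h$ for every view, and two views are adjacent if they assign different
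symbols to some position.
The vertex $\bot$ has weight $R$ and is adjacent to all views.
The subgraph $U_\varphi$ consists of $\bot$ and the views that are accepted for $\varphi$.

An independent set $Y$ of views contains at most one view per random string and extends to a proof.
So if $\varphi$ is unsatisfiable, every such $Y$ in $U_\varphi$ has weight at most $h\theta^2R=R/h$, and $\{\bot\}$ is dominant.
If $\varphi$ is satisfiable, the $R$ views of an honest proof form an independent set $S$ of weight $hR>R$.

Finally let the satisfying assignment be unique.
For $Y=\{\bot\}$ we have $w(S\setminus Y)=h\cdot w(Y\setminus S)$.
Any other independent set $Y$ consists of views, and we extend it to a proof by filling all remaining positions
with their \emph{honest} symbols.
Each view in $Y\setminus S$ belongs to a random string for which this proof is accepted and $E$ occurs.
For each random string for which $E$ occurs, the honest view is missing from $Y$.
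Hence $|Y\setminus S|\le R\Pr[\mbox{accept and }E]\le\theta R\Pr[E]\le\theta\,|S\setminus Y|$, and $S$ is dominant.
\qed

\bigskip
Now consider a problem in {\class}, an oracle machine that decides it, and an input of length $\ell$.
We first modify the queries.
For a query $\psi$ with $\nu$ variables, draw weights from $\{1,\ldots,J\}$ for the variables.
For $t=0,1,\ldots,\nu J$ ask whether $\psi$ has a satisfying assignment whose true variables weigh at most $t$, and
stop at the first positive answer.
Each new query is written as a 3-CNF formula with one auxiliary variable per gate of a circuit that checks the
condition, which preserves the number of solutions.
The modified machine always gives the correct answer.
By Proposition~\ref{pr:iso} and a union bound, a polynomially large power of two $J$ ensures that with probability at least $1-1/\ell$
every query actually asked has at most one satisfying assignment.
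The reduction draws all these weights and fixes them.
Let $N$ be a sufficiently large polynomial bound on the running time of the modified machine.

Next we turn the computation into a circuit of NOR-gates and oracle gates; a NOR-gate without inputs provides
the constant $1$.
An oracle gate receives the description of a formula $\varphi$, and outputs $1$ if $\varphi$ is unsatisfiable.
The circuit has at least one oracle gate, and oracle gates that the computation does not need receive a fixed unsatisfiable formula.
Before each oracle gate we insert NOR-gates that compute, for each vertex $v\ne\bot$ of $U$, whether $v$ lies outside
$U_\varphi$.
The last gate is a NOR-gate that outputs $1$ if the machine accepts.

We build a graph from blocks $B_1,\ldots,B_k$, one for each gate in topological order and one extra block at the end.
\begin{itemize}
\item A NOR-gate becomes one vertex of weight $1$.
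It represents the gate, and is adjacent to the representatives of the inputs of the gate.
\item An oracle gate becomes a copy of $U$, and is represented by its vertex $\bot$.
Every other vertex $v$ of the copy is adjacent to the representative of the gate that computes whether $v\notin U_\varphi$.
\item Block $B_k$ consists of two adjacent vertices of weight $1$.
Both are adjacent to the representative of the last gate.
\end{itemize}
Let $W$ be the sum of all these weights and $\Lambda=2hW$.
We multiply the weights in $B_i$ by $\Lambda^{k-i}$.
The blocks after $B_i$ then weigh at most $\Lambda^{k-i}/(2h)$ in total.

Relative to an independent set $Y$, a vertex is \emph{available} if it has no neighbor in $Y$ in an earlier block.
If $Y$ has maximum weight, then in every block it is a maximum weight independent set among the available
vertices; otherwise we could improve $Y$ in this block and drop all later vertices.
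By induction and Lemma~\ref{le:gadget}, such a set $Y$ contains exactly the representatives of the gates with
value $1$, and the available part of each copy of $U$ is $U_\varphi$ for the correct query $\varphi$.

If the machine rejects, then both vertices of $B_k$ are available, and exchanging them gives a second maximum
weight independent set.
Suppose that the machine accepts and that every query has at most one satisfying assignment, and let $S$ be a
maximum weight independent set.
No vertex of $B_k$ is available, and in every block $S$ is dominant among the available vertices.
Let $Y\ne S$ be independent, and let $B_i$ be the first block in which $Y$ and $S$ differ.
The same vertices of $B_i$ are available for both sets, so (\ref{eq:margin}) yields
\begin{equation}
\label{eq:final}
w(S\setminus Y)-\gamma\,w(Y\setminus S)~\ge~\Lambda^{k-i}/2-\gamma\,\Lambda^{k-i}/(2h)~>~0.
\end{equation}

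It remains to write down the quadratic program.
It has one variable per vertex.
Put $A_{vv}=-w(v)$, put $A_{uv}=h\sum_{v'}w(v')$ if $u$ and $v$ are adjacent, and put $A_{uv}=0$ otherwise.
In every $\gamma$-perturbation a vector whose support contains an edge has positive value, and so is worse than
the zero vector.
Hence the optimal solutions are the independent sets of maximum (perturbed) weight.
In the rejecting case there are at least two of them, and in the case of (\ref{eq:final}) the instance is
$\gamma$-stable.
All entries have polynomially many bits.
The number $n$ of variables satisfies $N\le n\le N^{c'}$ for an absolute constant $c'$, and therefore
\[
\log\gamma~\ge~\frac{\log N}{m}-1~\ge~\frac{\log n}{2c'\log\log n}.
\]
Together with Lemma~\ref{le:containment}, this proves our main theorem.

\begin{theorem}
\label{th:main}
There is a constant $c>0$ such that the $n^{c/\log\log n}$-gap problem for quadratic 0-1 programming is
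{\class}-hard under randomized reductions.
In particular, for every rational constant $\gamma\ge1$, deciding whether a quadratic 0-1 program is
$\gamma$-stable is {\class}-complete under randomized reductions.
\qed
\end{theorem}

The unweighted graph $U_\varphi-\bot$ has no independent set of size $R$ if $\varphi$ is unsatisfiable, and it has a
dominant set of size $R$ if $\varphi$ has exactly one satisfying assignment.
Applying this to the formulas that replace a single query gives the following by-product.
It concerns a smaller stability than the planted clique bound in \cite{AABCD}, but needs only a worst-case assumption.

\begin{corollary}
For some $c>0$, no polynomial algorithm finds the maximum independent set of every $n$-vertex graph with unit weights that is
$n^{c/\log\log n}$-stable under perturbations of the vertex weights, unless NP$=$RP.
\qed
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
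\section{Polynomially solvable cases}
\label{sec:easy}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Both algorithms in this section compute a candidate $x$ and then run a test.
The test succeeds only if $x$ is the unique optimal solution, and it does succeed on every stable instance.
This solves the gap problem.

We first treat general quadratic programs with $k\le n^2$ terms and $\gamma=n^4\ge k^2$.
The method is greedy, as for stable independent sets of bounded degree (see \cite{AABCD}).
Whether a set of terms can be satisfied simultaneously is a 2-satisfiability problem.
Scan the terms by non-increasing weight, and keep a term if it can be satisfied together with all terms kept
so far.
Let $x$ satisfy the kept terms; it then satisfies no other term.
Test whether
\begin{itemize}
\item[(i)] $x$ is the only vector that satisfies all kept terms, and
\item[(ii)] no rejected term $e$ can be satisfied together with all kept terms that are more than $k$ times as
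heavy as $e$.
\end{itemize}
Both conditions can be checked by 2-satisfiability.
Assume that they hold, and let $y\ne x$.
If $y$ satisfies no rejected term, then $y$ is worse than $x$ by (i).
Otherwise let $w_e$ be the largest weight of a rejected term that $y$ satisfies.
By (ii) we get $\Delta(x,y)>kw_e\ge\Delta(y,x)$, and again $y$ is worse.

Now let the instance be $\gamma$-stable with optimum $x^*$, and suppose $x\ne x^*$.
By (\ref{eq:stable}) the two vectors differ on some term, and we take the first such term $e$ in the scan.
By the greedy rule it is $x$ that satisfies $e$.
Then $\Delta(x^*,x)\le kw_e\le\gamma\Delta(x,x^*)$, which contradicts (\ref{eq:stable}).
So $x=x^*$, and (i) holds.
A vector $y$ that violates (ii) for a term $e$ would have $\Delta(x,y)\le k^2w_e\le\gamma\Delta(y,x)$, so (ii) holds as well.

\begin{theorem}
\label{th:large}
The $n^4$-gap problem for quadratic 0-1 programming is solvable in polynomial time.
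\qed
\end{theorem}

We turn to the problems in (\ref{eq:two}) with $\gamma=1+\delta$ and $0<\delta\le1$.
Both maximize $F(a(x),b(x))$, where $F(u,v)=-uv$ or $F(u,v)=u/v$; we abbreviate this value by $F(x)$.
Put $\kappa=\delta/3$.
Scaling $a$ or $b$ by a positive constant does not affect the optimal solutions, and
$(1+\kappa)/(1-\kappa)\le1+\delta$.
So the optimum of a $\gamma$-stable instance stays the unique optimum under all factors from $[1-\kappa,1+\kappa]$.

For $x,y\in\bbb^n$ let $X=\{0\}\cup\{i:x_i=1\}$ and $Y=\{0\}\cup\{i:y_i=1\}$.
For an index set $I$ let $|a|_I=\max_{i\in I}|a_i|$, with $|a|_\emptyset=0$.
Define the \emph{scale}
\[
s_a(x,y)~=~\max\bigl\{\,|a|_{Y\setminus X},~\min\{|a|_{X\setminus Y},\,|a|_{X\cap Y}\}\bigr\},
\]
and define $s_b(x,y)$ in the same way.
Let $B(x,y,\eta)$ be the box of all pairs $(u,v)$ with $|u-a(y)|\le\eta\,s_a(x,y)$ and $|v-b(y)|\le\eta\,s_b(x,y)$.

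\begin{lemma}
\label{le:box}
(a) By multiplying the coefficients with factors from $[1-\kappa,1+\kappa]$, one can move $(a(y),b(y))$ to any point
of $B(x,y,\kappa)$ while $(a(x),b(x))$ stays fixed.

(b) Given $x$ and $\eta>0$, one can compute in time polynomial in the input length and $1/\eta$ a set
$\cR(x)\subseteq\bbb^n\setminus\{x\}$ with the following property.
For every $y\ne x$ there is a $y'\in\cR(x)$ with $(a(y'),b(y'))\in B(x,y,\eta)$ and $(a(y),b(y))\in B(x,y',\eta)$.
\end{lemma}
\proof
(a) To change $a(y)$ by $e$ with $|e|\le\kappa s_a$, either add $e$ to a coefficient of largest absolute value in $Y\setminus X$, or
add $e$ to such a coefficient in $X\cap Y$ and subtract $e$ from such a coefficient in $X\setminus Y$.
The function $b$ is treated in the same way.

(b) For $y\ne x$ record an index $i$ with $y_i\ne x_i$.
For each of $a,b$ and each of the sets $Y\setminus X$, $X\setminus Y$, $X\cap Y$, also record an index at which the maximum
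absolute value is attained, or record that the set is empty.
There are $O(n^7)$ possible records.
A record restricts each coordinate of $y$ separately, so the vectors that fit it form a subcube.
On this subcube both scales are constant.
Every free coordinate $i$ satisfies $|a_i|\le s_a$ and $|b_i|\le s_b$: if $i\notin X$ it may enter $Y\setminus X$, and if $i\in X$
it may enter both $X\setminus Y$ and $X\cap Y$.
As in the approximation scheme for the knapsack problem \cite{IbKi}, round the free coefficients down to
multiples of $\eta s_a/n$ and $\eta s_b/n$, respectively.
(If a scale is zero, these coefficients are zero.)
The rounded sums take polynomially many pairs of values, and dynamic programming finds one vector for each
attainable pair.
Two vectors with the same pair differ by at most $\eta s_a$ in $a$ and by at most $\eta s_b$ in $b$.
Let $\cR(x)$ collect the vectors found for all records.
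\qed

\bigskip
We use the lemma with $\eta=\kappa/4$.
Let $S=\sum_{i=0}^n(|a_i|+|b_i|)$, where we may assume $S\ge1$.
Start with any $x$, and repeat $\lceil\log(4S^4)\rceil$ times: replace $x$ by a best vector in $\cR(x)\cup\{x\}$.
Then test whether, for every $y'\in\cR(x)$, the function $F$ is defined and smaller than $F(x)$ throughout
$B(x,y',\eta)$.
For this it suffices to inspect the four corners, including the sign of $v$ in the hyperbolic case.
If the test succeeds, then $x$ is the unique optimum by Lemma~\ref{le:box}(b).

Let the instance be $\gamma$-stable with optimum $x^*$, and consider an iteration with $x\ne x^*$ and $\lambda=F(x)$.
By Lemma~\ref{le:box}(a), $F$ is defined and larger than $\lambda$ throughout $B(x,x^*,\kappa)$.
If an affine function is positive on a box, then on the concentric box shrunk by the factor $4$ it stays between
$3/4$ and $5/4$ times its value at the center.
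In the hyperbolic case we apply this to $\pm(u-\lambda v)$ and $\pm v$, with the sign of $b(x^*)$.
In the product case we apply it to $-uv-\lambda$, one variable at a time.
As $3/5$ and $9/16$ both exceed $1/2$, we get $F-\lambda\ge(F(x^*)-\lambda)/2$ on $B(x,x^*,\eta)$.
By Lemma~\ref{le:box}(b), the iteration therefore at least halves $F(x^*)-F(x)$.
Objective values lie in $[-S^2,S^2]$, and distinct ones differ by at least $S^{-2}$.
So the iterations end with $x=x^*$, and the test succeeds by Lemma~\ref{le:box}(a).

\begin{theorem}
\label{th:two}
For the product and for the ratio of two linear 0-1 functions, the $(1+\delta)$-gap problem with $0<\delta\le1$ is
solvable in time polynomial in the input length and $1/\delta$.
On $(1+\delta)$-stable instances the algorithm also finds the optimal solution.
\qed
\end{theorem}

For $\delta=1/(10S^4)$, a perturbation changes every objective value by at most $4\delta S^2<S^{-2}/2$.
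Then stability is the same as uniqueness, which is {\class}-complete by \cite{DKW}.
So $1/\delta$ cannot be replaced by $\log(1/\delta)$ in Theorem~\ref{th:two} unless P$=$NP.

We close with the consequences for 0-1 programming.
For products and ratios of two linear functions, uniqueness is hard to establish only because an optimum can be
extremely sensitive to the data.
For general quadratic programs, it stays as hard as every problem in {\class} (under randomized reductions) even
if the optimum would survive errors of any constant factor in all coefficients.
We have not determined whether the hardness extends to $\gamma=n^\eps$ for some fixed $\eps>0$, nor whether the
reduction in Theorem~\ref{th:main} can be made deterministic.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}
\small
\bibitem{ABSSW}
P.~Amireddy, A.R.~Behera, S.~Srinivasan, M.~Sudan, and S.V.~Willumsgaard.
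Ideals, Macaulay bases, and PCPs. arXiv:2511.03703.

\bibitem{AABCD}
H.~Angelidakis, P.~Awasthi, A.~Blum, V.~Chatziafratis, and C.~Dan.
Bilu-Linial stability, certified algorithms and the independent set problem.
\emph{Proc.\ ESA}, 2019. arXiv:1810.08414.

\bibitem{AMM}
H.~Angelidakis, K.~Makarychev, and Y.~Makarychev.
Algorithms for stable and perturbation-resilient problems. \emph{Proc.\ STOC}, 2017.

\bibitem{ArSa}
S.~Arora and S.~Safra.
Probabilistic checking of proofs: a new characterization of NP. \emph{Journal of the ACM} 45, 1998.

\bibitem{ArSu}
S.~Arora and M.~Sudan.
Improved low-degree testing and its applications. \emph{Combinatorica} 23, 2003.

\bibitem{DEEP}
E.~Ben-Sasson, L.~Goldberg, S.~Kopparty, and S.~Saraf.
DEEP-FRI: sampling outside the box improves soundness. \emph{Proc.\ ITCS}, 2020.

\bibitem{BeSu}
E.~Ben-Sasson and M.~Sudan.
Short PCPs with polylog query complexity. \emph{SIAM Journal on Computing} 38, 2008.

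\bibitem{BiLi}
Y.~Bilu and N.~Linial.
Are stable instances easy? \emph{Combinatorics, Probability and Computing} 21, 2012.

\bibitem{DKW}
V.G.~Deineko, B.~Klinz, and G.J.~Woeginger.
Uniqueness in quadratic and hyperbolic 0-1 programming problems.
\emph{Operations Research Letters} 41, 2013. arXiv:1312.0903.

\bibitem{DFKRS}
I.~Dinur, E.~Fischer, G.~Kindler, R.~Raz, and S.~Safra.
PCP characterizations of NP: toward a polynomially-small error-probability.
\emph{Computational Complexity} 20, 2011.

\bibitem{DGG}
I.~Dinur, O.~Goldreich, and T.~Gur.
Every set in P is strongly testable under a suitable encoding. \emph{Proc.\ ITCS}, 2019.

\bibitem{DHK}
I.~Dinur, P.~Harsha, and G.~Kindler.
Polynomially low error PCPs with polyloglog $n$ queries via modular composition. \emph{Proc.\ STOC}, 2015.

\bibitem{FGLSS}
U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy.
Interactive proofs and the hardness of approximating cliques. \emph{Journal of the ACM} 43, 1996.

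\bibitem{FKS}
Z.~Friggstad, K.~Khodamoradi, and M.R.~Salavatipour.
Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. \emph{Proc.\ SODA}, 2019.

\bibitem{HKSS}
P.~Harsha, M.~Kumar, R.~Saptharishi, and M.~Sudan.
An improved line-point low-degree test. \emph{Proc.\ FOCS}, 2024. arXiv:2311.12752.

\bibitem{IbKi}
O.H.~Ibarra and C.E.~Kim.
Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM} 22, 1975.

\bibitem{MMV}
K.~Makarychev, Y.~Makarychev, and A.~Vijayaraghavan.
Bilu-Linial stable instances of Max Cut and Minimum Multiway Cut. \emph{Proc.\ SODA}, 2014. arXiv:1305.1681.

\bibitem{MVV}
K.~Mulmuley, U.V.~Vazirani, and V.V.~Vazirani.
Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 1987.

\bibitem{Papa}
C.H.~Papadimitriou.
On the complexity of unique solutions. \emph{Journal of the ACM} 31, 1984.

\bibitem{Paradise}
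O.~Paradise.
Smooth and strong PCPs. \emph{Computational Complexity} 30, 2021.

\bibitem{PaJh}
P.M.~Pardalos and S.~Jha.
Complexity of uniqueness and local search in quadratic 0-1 programming.
\emph{Operations Research Letters} 11, 1992.

\bibitem{PHP}
O.A.~Prokopyev, H.-X.~Huang, and P.M.~Pardalos.
On complexity of unconstrained hyperbolic 0-1 programming problems.
\emph{Operations Research Letters} 33, 2005.

\bibitem{RaRe}
S.~Ravichandran and L.~Reyzin.
Exact sum-of-radii clustering under any constant stability. arXiv:2611.03547.
\end{thebibliography}

\end{document}
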